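\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}[0,T]}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}

\begin{document}

\title{A short proof of the variational inequality for weakly coupled
forward-backward control systems driven by $G$-Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Li and Hu recently derived a variational inequality for the
optimal controls of a coupled forward-backward system driven by $G$-Brownian
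motion. We give a shorter proof under the same assumptions (scalar state and
noise, convex control domain, weak coupling, bounded and uniformly continuous
derivatives). Averaging the coefficients of the adjoint equation between two
trajectories gives the increment of the cost exactly. No remainder has to be
estimated, and no a priori estimate under the $G$-expectation is needed. The
same duality formula gives their converse result for a convex Hamiltonian and a
convex terminal function.

\section{Introduction}

Peng's $G$-expectation \cite{P07,P19} models uncertain volatility by a
supremum of expectations over a nondominated family $\cP$ of probability
measures. Backward equations driven by the associated $G$-Brownian motion $B$
were solved by Hu et al.\ \cite{HJPS}. Besides the usual pair $(Y,Z)$, their
solutions contain a non-increasing $G$-martingale $K$.

The study of optimality conditions in this framework began with Xu \cite{Xu},
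who treated a forward state equation. Hu and Ji \cite{HJ} proved a maximum
principle for decoupled forward-backward systems. Recently, Li and Hu
\cite{LH} considered the coupled system
\begin{equation}
\left\{
\begin{array}{rl}
dX_t^u= & b(t,X_t^u,Y_t^u,u_t)dt+\sigma(t,X_t^u,Y_t^u,u_t)dB_t,\\
dY_t^u= & f(t,X_t^u,Y_t^u,Z_t^u,u_t)dt+Z_t^udB_t+dK_t^u,\\
X_0^u= & x_0\in\mathbb{R},\quad Y_T^u=\phi(X_T^u),
\end{array}
\right. \label{state}
\end{equation}
with cost $J(u)=Y_0^u$ and a convex control domain. Under the regularity and
weak coupling assumptions (H1)--(H4) below, they showed that a minimizer $u^*$
satisfies a variational inequality \cite[Theorem 3.3]{LH}. It involves the
measures close to the set $\cP^*$ of those $P\in\cP$ under which $K^{u^*}$
vanishes.

The obstacle is that the state need not be differentiable with respect to the
control. The proof in \cite{LH} expands $J$ along
$u^\varepsilon=u^*+\varepsilon(u-u^*)$ and shows, term by term, that the
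remainder is $o(\varepsilon)$. For this it needs convergence rates for the
state in $L^p$ with $p>2$. The rates for $X$ and $Y$ come from the estimates
of Li \cite{Li} and Doob's inequality for $G$-martingales. For $Z$ two rates
are needed, one under the $G$-expectation and a sharper one under particular
measures.

In this paper, we prove the same theorem without the expansion and without
these rates. If the coefficients of the adjoint equation are averaged between
the trajectories of $u^*$ and $u^\varepsilon$, then
\[
J(u^\varepsilon)-J(u^*)=\varepsilon E_{P_\varepsilon}\Big[\int_0^T
\bar H_v\,(u-u^*)dt\Big]+E_{P_\varepsilon}\Big[\int_0^T\bar l\,dK^{u^*}\Big].
\]
Here $P_\varepsilon$ is a measure under which $K^{u^\varepsilon}$ vanishes,
$\bar H_v$ is the averaged derivative of the Hamiltonian, and $\bar l>0$ is the
forward adjoint variable. The left side is nonnegative and the last term is
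nonpositive. This gives at once an averaged variational inequality and the
smallness of $K^{u^*}$ under $P_\varepsilon$. To remove the averaging, it is
enough that the trajectories converge in measure, and this follows from the
same duality formula. All the estimates concern one linear equation under one
probability measure at a time, and we prove them here. From the theory of
(\ref{state}) we use only its unique solvability, which is needed to define $J$.

Several ingredients are known. The averaged adjoint method is due to Sturm
\cite{St} and Delfour and Sturm \cite{DS} in shape optimization; see
\cite{BK} for averaged adjoint coefficients in a decoupled stochastic problem.
Duality was used for comparison theorems by Wu \cite{Wu} and, in the
$G$-framework, by Li \cite{Li}, who solves the dual equation by a weak coupling
contraction in the spirit of \cite{PT}. The measures $P_\varepsilon$ and the
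product to which we apply It\^o's formula are those of \cite{LH}. Hu and Ji
\cite[Theorem 4.3]{HJ} already used the $dK$ term to place a limit measure in
$\cP^*$; in their decoupled case its weight is an explicit exponential. The
interpolation in Lemma \ref{linear} is the device familiar from Meyers'
elliptic estimate \cite{Me}. Our contribution is to combine these ideas with a
uniform lower bound for $\bar l$, so that the optimality of $u^*$ takes the
place of the a priori estimates.

Section 2 fixes the setting. The variational inequality is proved in
Section 3, and its converse under convexity in Section 4.

\section{Preliminaries and the control problem}

Fix $T>0$ and $0<\us<\os<\infty$, and let
$G(a)=\frac12(\os^2a^+-\us^2a^-)$. Let $B$ be the canonical process on
$\Omega_T=C_0[0,T]$, let $(\mathcal F_t)$ be its filtration, and let $\hE$ and
$\hE_t$ be the $G$-expectation and its conditional version. We use the
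standard spaces of \cite{P19,LH}. Thus $L_G^j(\Omega_T)$, $M_G^{i,j}(0,T)$ and
$S_G^j(0,T)$ are the completions of the bounded Lipschitz cylinder variables,
step processes and continuous cylinder processes, respectively, for the norms
\[
\hE[|\xi|^j]^{1/j},\qquad
\hE\Big[\Big(\int_0^T|\eta_t|^idt\Big)^{j/i}\Big]^{1/j},\qquad
\hE\Big[\sup_{t\le T}|\eta_t|^j\Big]^{1/j},
\]
and $M_G^2=M_G^{2,2}$. We need the following result of Denis et al.\
\cite{DHP}; the continuity assertion is their Lemma 29.

\begin{theorem}\label{rep}
There is a weakly compact convex set $\cP$ of probability measures on
$\Omega_T$ such that, for every $\xi\in L_G^1(\Omega_T)$, the map
$P\mapsto E_P[\xi]$ is weakly continuous on $\cP$ and
$\hE[\xi]=\max_{P\in\cP}E_P[\xi]$.
\end{theorem}

Under each $P\in\cP$ we use the usual augmentation of $(\mathcal F_t)$. Then
$B$ is a continuous martingale with $d\langle B\rangle_t=\gamma_tdt$ and
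$\us^2\le\gamma_t\le\os^2$, and $G$-It\^o integrals agree almost surely with
It\^o integrals under $P$ (see \cite{P19}).

Let $\beta>2$, and let $U\subset\mathbb R^m$ be nonempty and convex. The set
$\cU$ of admissible controls consists of the $U$-valued processes in
$M_G^{2,\beta}(0,T;\mathbb R^m)$. The coefficients in (\ref{state}) are real
valued and may depend on $\omega$. Our assumptions are those of \cite{LH}.

\begin{description}
\item[(H1)] For fixed $(x,y,z,v)\in\mathbb R^{3+m}$, we have
$b,f\in M_G^{1,\beta}(0,T)$, $\sigma\in M_G^{2,\beta}(0,T)$ and
$\phi\in L_G^\beta(\Omega_T)$.

\item[(H2)] The coefficients are differentiable in $(x,y,z,v)$, and for all
$(t,\omega,x,y,z)$ and $v\in U$,
\[
|b_x|,|\sigma_x|,|f_y|,|f_z|\le L_1,\quad |b_y|,|\sigma_y|\le L_2,\quad
|f_x|,|\phi_x|\le L_3,\quad |b_v|,|\sigma_v|,|f_v|\le L_4.
\]

\item[(H3)] $L_2L_3\le\delta$ for some $\delta$ with
\begin{multline*}
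8\delta^2T(1+T)\big[T+4\os^2+2\os^2T(1+2L_1+2\os^2L_1^2)\big]\\
\times\exp\big(T+2L_1T+(32\os^2+8\us^{-2})L_1^2T+8L_1^2T^2\big)<1.
\end{multline*}

\item[(H4)] The derivatives in (H2) are uniformly continuous in
$(x,y,z,v)\in\mathbb R^3\times U$, with a modulus independent of $(t,\omega)$.
\end{description}

The solvability of the state equation is due to Li \cite{Li}. With the
constant in (H3), it is recorded in \cite[Theorem 2.4(i)]{LH}.

\begin{theorem}\label{wp}
Assume (H1)--(H3). For every $u\in\cU$, equation (\ref{state}) has exactly one
solution such that $X^u,Y^u\in S_G^2(0,T)$, $Z^u\in M_G^2(0,T)$, and $K^u$ is
non-increasing with $K_0^u=0$, $K_T^u\in L_G^2(\Omega_T)$ and
$K_t^u=\hE_t[K_T^u]$.
\end{theorem}

A control is optimal if it minimizes $J(u)=Y_0^u$ over $\cU$. Since
$K_T^u\le0$ and $\hE[K_T^u]=0$, Theorem \ref{rep} shows that the set
\[
\cP(u):=\{P\in\cP:E_P[K_T^u]=0\}=\{P\in\cP:K^u\equiv0\ \ P\text{-a.s.}\}
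\]
is nonempty for every $u\in\cU$.

\section{Necessary conditions for optimality}

We begin with the adjoint equation, allowing arbitrary coefficients and source
terms. Fix $P\in\cP$, and write $E=E_P$ and
$\|\cdot\|_j=\|\cdot\|_{L^j(P)}$. A \emph{coefficient set} $A$ consists of
progressively measurable processes $b_i^A,\sigma_i^A,f_i^A$,
$i\in\{x,y,z,v\}$, and an $\mathcal F_T$-measurable variable $\phi_x^A$ that
obey the bounds in (H2), with $b_z^A=\sigma_z^A=0$. The entries with $i=v$ are
row vectors. For $\Pi=(l,p,q)$, put
\[
H_i^A(\Pi)=b_i^Ap+\gamma\sigma_i^Aq-f_i^Al,
\]
and consider on an interval $[s,T]\subset[0,T]$ the linear equation
\begin{equation}
\left\{
\begin{array}{rl}
dl_t= & [H_y^A(\Pi_t)+g_t^y]dt+\gamma_t^{-1}[H_z^A(\Pi_t)+g_t^z]dB_t,\\
dp_t= & -[H_x^A(\Pi_t)+g_t^x]dt+q_tdB_t+dN_t,\\
l_s= & \xi,\quad p_T=\phi_x^Al_T+\eta.
\end{array}
\right. \label{adj}
\end{equation}
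Here $\xi$ is $\mathcal F_s$-measurable, $\eta$ is $\mathcal F_T$-measurable,
and $g=(g^x,g^y,g^z)$ is progressively measurable. The sizes of the solution
and of the data are the random variables
\[
S(\Pi)=\sup_t|l_t|+\sup_t|p_t|+\Big(\int_s^Tq_t^2dt\Big)^{1/2},\quad
D=|\xi|+|\eta|+\int_s^T(|g_t^x|+|g_t^y|)dt+\Big(\int_s^T|g_t^z|^2dt\Big)^{1/2}.
\]
A solution is required to be adapted with $S(\Pi)\in L^2(P)$, and $N$ to be a
c\`adl\`ag square integrable martingale orthogonal to $B$ with $N_s=0$. Unless
we say otherwise, constants depend only on $T,\us,\os,L_1,\dots,L_4$. In
particular, they never depend on $P$, $A$ or $s$.

\begin{lemma}\label{linear}
Assume (H3). There are constants $C$ and $r>2$ with the following properties.
\begin{description}
\item[(i)] If $D\in L^2(P)$, then (\ref{adj}) has a unique solution, and
$\|S(\Pi)\|_2\le C\|D\|_2$.
\item[(ii)] If $g=0$, $\eta=0$ and $|\xi|\le1$, then $\|S(\Pi)\|_r\le C$.
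\end{description}
\end{lemma}

\begin{proof}
Let $\cS^j$ be the Banach space of continuous adapted processes with norm
$\|\sup_t|\lambda_t|\|_j$. Given $\lambda\in\cS^2$, solve the backward equation
with $\lambda$ in place of $l$, also in the terminal condition. With the
resulting $(p,q)$, solve the forward equation for $l=:\Phi(\lambda)$. The
solutions of (\ref{adj}) correspond to the fixed points of $\Phi$. The standard
estimates for uncoupled linear equations give
\begin{equation}
\|S(l,p,q)\|_j\le C_j(\|\lambda\|_{\cS^j}+\|D\|_j),\qquad j\ge2. \label{std}
\end{equation}
(The term $N$ is harmless; see \cite{EH} for $j=2$. For any $j\ge2$, the
quadratic variation of $\int q\,dB+N$ dominates $\int\gamma q^2dt$, so the
classical Doob and Burkholder--Davis--Gundy (BDG) inequalities make the Picard
map for $(p,q)$ a contraction in $L^j$ on intervals of a fixed small length.)

The map $\Phi$ is affine, and its linear part $\Phi_0$ corresponds to $D=0$.
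Let $l=\Phi_0\lambda$, $\mu=\sup_tE[\lambda_t^2]$ and $c=1+2L_1+2\os^2L_1^2$.
Since $2pH_x^A(\lambda,p,q)\le cp^2+\frac12\gamma q^2+L_3^2\lambda^2$, It\^o's
formula for $e^{ct}p_t^2$ gives
$E[p_t^2+\frac12\int_t^T\gamma q^2d\tau]\le e^{cT}L_3^2(1+T)\mu$. Hence
\begin{equation}
E\Big[\int_s^T(p_t^2+\gamma_t^2q_t^2)dt\Big]\le(T+2\os^2)e^{cT}L_3^2(1+T)\mu.
\label{pq}
\end{equation}
For the forward equation,
\[
\tfrac{d}{dt}E[l_t^2]\le(T^{-1}+2L_1+\us^{-2}L_1^2)E[l_t^2]
+2TL_2^2E[p_t^2+\gamma_t^2q_t^2].
\]
By Gronwall's inequality and (\ref{pq}),
\[
\sup_tE[l_t^2]\le2L_2^2L_3^2T(1+T)(T+2\os^2)
\exp\big(1+T+4L_1T+(2\os^2+\us^{-2})L_1^2T\big)\,\mu.
\]
As $2L_1T\le\frac18+8L_1^2T^2$ and $2e^{9/8}<8$, assumption (H3) shows that
the right side is at most $\kappa^2\mu$ for a constant $\kappa\in(0,1)$. The
forward equation and (\ref{pq}) also give $\|l\|_{\cS^2}^2\le C\mu$. Therefore
$\Phi_0^n$ has norm at most $C\kappa^n$ on $\cS^2$, and $\Phi$ has the unique
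fixed point
\[
l=\sum_{n\ge0}\Phi_0^n\Phi(0).
\]
Together with (\ref{std}), this proves (i).

In case (ii), the $n$th term of the series has norm at most $C\kappa^n$ in
$\cS^2$ and at most $C_4^{n+1}$ in $\cS^4$. Choose $\theta\in(0,1)$ with
$\kappa^{1-\theta}C_4^\theta<1$, and let $1/r=(1-\theta)/2+\theta/4$. By
H\"older's inequality the series converges geometrically in $\cS^r$, and
(\ref{std}) with $j=r$ gives (ii).
\end{proof}

Let $\Pi^A=(l^A,p^A,q^A)$ denote the solution of (\ref{adj}) on $[0,T]$ with
$\xi=1$, $\eta=0$ and $g=0$. For two coefficient sets $A$ and $A'$, let
$\Delta_t$ be the sum of the distances between their corresponding processes
at time $t$, and let $\Delta_\phi=|\phi_x^{A'}-\phi_x^A|$. The exponent $r>2$
has two consequences.

\begin{lemma}\label{conseq}
Assume (H3), and let $r'=2r/(r-2)$.
\begin{description}
\item[(i)] $P(\inf_tl_t^A<2^{-k})\le Ck^{1-r/2}$ for every integer $k\ge1$. In
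particular, $\inf_tl_t^A>0$ $P$-a.s.
\item[(ii)] $\|S(\Pi^{A'}-\Pi^A)\|_2\le
C\big\|\Delta_\phi+(\int_0^T\Delta_t^2dt)^{1/2}\big\|_{r'}$.
\end{description}
\end{lemma}

\begin{proof}
(i) Write $l=l^A$, $t_i=iT/k$ and $F_i=\{l_{t_i}\ge2^{-i}\}$. The triple
$(I_{F_i}/l_{t_i})\Pi^A$, taken to be zero off $F_i$, solves (\ref{adj}) on
$[t_i,T]$ with $\xi=I_{F_i}$, $\eta=0$ and $g=0$. So Lemma \ref{linear}(ii)
applies to it. Using the Cauchy--Schwarz and BDG inequalities in its forward
equation, we get
\[
\Big\|I_{F_i}\sup_{t_i\le t\le t_{i+1}}|l_t/l_{t_i}-1|\Big\|_r\le Ck^{-1/2},
\qquad 0\le i<k.
\]
Thus each of the $k$ events $F_i\cap\{\inf_{[t_i,t_{i+1}]}l<l_{t_i}/2\}$ has
probability at most $Ck^{-r/2}$. Outside their union, $l_0=1$ and induction on
$i$ give $l\ge2^{-i-1}$ on $[t_i,t_{i+1}]$ for all $i<k$.

(ii) The difference solves (\ref{adj}) with coefficient set $A'$ and data
$\xi=0$, $\eta=(\phi_x^{A'}-\phi_x^A)l_T^A$ and
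$g^i=H_i^{A'}(\Pi^A)-H_i^A(\Pi^A)$. Since $g^z$ does not involve $q^A$, the
Cauchy--Schwarz inequality gives
$D\le C\big(\Delta_\phi+(\int_0^T\Delta_t^2dt)^{1/2}\big)S(\Pi^A)$. Now use both
parts of Lemma \ref{linear} and H\"older's inequality with $1/r+1/r'=1/2$.
\end{proof}

We return to the control problem. Fix $u^*\in\cU$, with state
$(X^*,Y^*,Z^*,K^*)$. For $u\in\cU$, put $\Theta^u=(X^u,Y^u,Z^u,u)$ and
$\Theta^*=\Theta^{u^*}$. A hat denotes the value of a quantity along $u$ minus
its value along $u^*$; for instance, $\hat K=K^u-K^*$ and
$\hat f_t=f(t,\Theta_t^u)-f(t,\Theta_t^*)$. The \emph{averaged coefficient set}
$A(u)$ has the entries
\[
\psi^{A(u)}(t)=\int_0^1\psi(t,\Theta_t^*+\theta\hat\Theta_t)d\theta,\qquad
\phi_x^{A(u)}=\int_0^1\phi_x(X_T^*+\theta\hat X_T)d\theta,
\]
where $\psi$ runs over the derivatives of $b$, $\sigma$ and $f$. These obey the
bounds in (H2) because $U$ is convex. The set $A^*:=A(u^*)$ consists of the
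derivatives along $\Theta^*$.

\begin{lemma}\label{duality}
Assume (H1)--(H4). Let $u\in\cU$ and $P\in\cP$, and let $\Pi$ solve
(\ref{adj}) on $[0,T]$ with $\xi$ constant and $D\in L^2(P)$. Then
\begin{equation}
\xi\hat Y_0+E\Big[\eta\hat X_T+\int_0^T(g^x\hat X+g^y\hat Y+g^z\hat Z)dt\Big]
=E\Big[\int_0^TH_v\hat u\,dt-\int_0^Tl\,d\hat K+R\Big], \label{dual}
\end{equation}
where $H_i=H_i^A(\Pi)$ and
\[
R=l_T(\hat\phi-\phi_x^A\hat X_T)+\int_0^T\big(p\hat b+\gamma q\hat\sigma-l\hat f
-H_x\hat X-H_y\hat Y-H_z\hat Z-H_v\hat u\big)dt.
\]
If $A=A(u)$, then $R=0$.
\end{lemma}

\begin{proof}
Since $[N,B]=0$, It\^o's formula gives
\[
d(p\hat X-l\hat Y)=\big[p\hat b+\gamma q\hat\sigma-l\hat f-(H_x+g^x)\hat X
-(H_y+g^y)\hat Y-(H_z+g^z)\hat Z\big]dt-l\,d\hat K+dM.
\]
Here $M$ is a sum of integrals of $\hat X$, $\hat Y$, $l$ and $p_-$ against
square integrable martingales. These four integrands have square integrable
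suprema, so $M$ is a martingale by the BDG inequality. The process
$p\hat X-l\hat Y$ starts at $-\xi\hat Y_0$ and ends at
$\eta\hat X_T-l_T(\hat\phi-\phi_x^A\hat X_T)$. Taking expectations gives
(\ref{dual}). For $A=A(u)$, the fundamental theorem of calculus gives
$\hat\phi=\phi_x^A\hat X_T$ and
$\hat f=f_x^A\hat X+f_y^A\hat Y+f_z^A\hat Z+f_v^A\hat u$, and likewise for
$\hat b$ and $\hat\sigma$. Hence $R=0$.
\end{proof}

We can now state the variational inequality. For $P\in\cP$, let
$\Pi^P=(l^P,p^P,q^P)$ be the process $\Pi^{A^*}$ constructed under $P$. Writing
$b_x(t)$ and so on for the entries of $A^*$, we see that it is the unique
solution of the adjoint equation of \cite{LH}:
\[
\left\{
\begin{array}{l}
dl_t^P=[b_y(t)p_t^P+\gamma_t\sigma_y(t)q_t^P-f_y(t)l_t^P]dt
-\gamma_t^{-1}f_z(t)l_t^PdB_t,\\
dp_t^P=-[b_x(t)p_t^P+\gamma_t\sigma_x(t)q_t^P-f_x(t)l_t^P]dt+q_t^PdB_t+dN_t^P,\\
l_0^P=1,\quad p_T^P=\phi_x(X_T^*)l_T^P.
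\end{array}
\right.
\]
Let $\cP^*=\cP(u^*)$ and $\cP^{*\alpha}=\{P\in\cP:d(P,\cP^*)\le\alpha\}$, where
$d$ is the Prohorov metric, and put
\[
\Lambda_P(u)=E_P\Big[\int_0^T\big(b_v(t)p_t^P+\gamma_t\sigma_v(t)q_t^P
-f_v(t)l_t^P\big)(u_t-u_t^*)dt\Big].
\]
The next result is Theorem 3.3 of \cite{LH}.

\begin{theorem}\label{main}
Assume (H1)--(H4). If $u^*$ is optimal, then
\begin{equation}
\inf_{\alpha>0}\ \sup_{P\in\cP^{*\alpha}}\Lambda_P(u)\ge0
\quad\text{for every }u\in\cU. \label{vi}
\end{equation}
\end{theorem}

\begin{proof}
Let $w=u-u^*$; in this proof $C$ may also depend on $\|w\|_{M_G^2}$. Take
$\varepsilon_n\in(0,1]$ tending to $0$, put $u^n=u^*+\varepsilon_nw\in\cU$, and
choose $P_n\in\cP(u^n)$. After passing to a subsequence, $P_n$ converges weakly
to some $P_\infty\in\cP$. For each $n$ we work under $P_n$, with $E_n=E_{P_n}$
and $A_n=A(u^n)$. Hats refer to $u^n$, so that $\hat u=\varepsilon_nw$ and
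$\hat K=-K^*$. Put $\Pi^n=(l^n,p^n,q^n)=\Pi^{A_n}$ and
\[
\bar\Lambda_n=E_n\Big[\int_0^TH_v^{A_n}(\Pi^n)w\,dt\Big].
\]
By Lemma \ref{linear}, $|\bar\Lambda_n|\le C$.

\emph{Step 1: $\bar\Lambda_n\ge0$ and $P_\infty\in\cP^*$.} Optimality and
Lemma \ref{duality}, applied to $\Pi^n$, give
\[
0\le J(u^n)-J(u^*)=\varepsilon_n\bar\Lambda_n+E_n\Big[\int_0^Tl^n\,dK^*\Big].
\]
Since $l^n>0$ and $K^*$ is non-increasing, we get $\bar\Lambda_n\ge0$ and
$E_n[|K_T^*|\inf_tl_t^n]\le C\varepsilon_n$. By Lemma \ref{conseq}(i),
\[
E_n[|K_T^*|\wedge1]\le C2^k\varepsilon_n+Ck^{1-r/2}\quad\text{for all }k\ge1.
\]
Both $|K_T^*|\wedge1$ and $|K_T^*|^2$ lie in $L_G^1(\Omega_T)$, so Theorem
\ref{rep} applies to them. Letting $n\to\infty$ and then $k\to\infty$, we find
$K_T^*=0$ $P_\infty$-a.s. Thus $P_\infty\in\cP^*$ and $E_n[|K_T^*|^2]\to0$.

\emph{Step 2: the trajectories converge.} Let
$e_n^2=E_n[\hat X_T^2+\int_0^T(\hat X^2+\hat Y^2+\hat Z^2)dt]$, which is finite.
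Apply Lemma \ref{duality} again with $A=A_n$, now for the data $\xi=0$,
$\eta=\hat X_T$ and $g=(\hat X,\hat Y,\hat Z)$. The left side of (\ref{dual}) is
$e_n^2$, and $\|S(\Pi)\|_2\le Ce_n$ by Lemma \ref{linear}(i). Hence
\[
e_n^2\le Ce_n\big(\varepsilon_n+E_n[|K_T^*|^2]^{1/2}\big),
\]
and so $e_n\to0$.

\emph{Step 3: removing the averaging.} Let $\Delta_t^n$ and $\Delta_\phi^n$ be
the distances between $A_n$ and $A^*$. They are bounded by $C$. By (H4), for
each $\tau>0$ there is a constant $C_\tau$, independent of $n$, such that
\[
\Delta_t^n\le\tau+C_\tau(|\hat X_t|+|\hat Y_t|+|\hat Z_t|+\varepsilon_n|w_t|),
\qquad\Delta_\phi^n\le\tau+C_\tau|\hat X_T|.
\]
By Step 2, the variables $\Delta_\phi^n+(\int_0^T|\Delta_t^n|^2dt)^{1/2}$
therefore have $L^2(P_n)$ norms tending to $0$. As they are uniformly bounded,
so do their $L^{r'}(P_n)$ norms. Now
\[
|\bar\Lambda_n-\Lambda_{P_n}(u)|\le CE_n\big[S(\Pi^n-\Pi^{P_n})^2\big]^{1/2}
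+CE_n\Big[\int_0^T|\Delta_t^n|^2|w_t|^2dt\Big]^{1/2}
\]
by the Cauchy--Schwarz inequality and Lemma \ref{linear}(i). The first term
tends to $0$ by Lemma \ref{conseq}(ii). For any bounded step process $w'$, the
upper limit of the second term is at most $C\|w-w'\|_{M_G^2}$. Such processes
are dense in $M_G^2$, so this term also tends to $0$.

By Step 1 we conclude that $\liminf_n\Lambda_{P_n}(u)\ge0$. Since
$d(P_n,\cP^*)\le d(P_n,P_\infty)\to0$, this proves (\ref{vi}).
\end{proof}

\section{Sufficient conditions for optimality}

For completeness we deduce the converse, which is Theorem 4.1 of \cite{LH}. The
proof is the usual convexity argument, as in \cite{LH}; the computation it
needs is already contained in Lemma \ref{duality}. The Hamiltonian is
\[
H(t,x,y,z,l,p,q,v)=b(t,x,y,v)p+\gamma_t\sigma(t,x,y,v)q-f(t,x,y,z,v)l,
\qquad l\ge0,\quad p,q\in\mathbb R.
\]

\begin{theorem}
Assume (H1)--(H4), and let $H$ be convex in $(x,y,z,v)$ and $\phi$ convex in
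$x$. If $u^*\in\cU$ satisfies (\ref{vi}), then $u^*$ is optimal.
\end{theorem}

\begin{proof}
Let $u\in\cU$ and $P\in\cP$, and apply Lemma \ref{duality} with $A=A^*$ and
$\Pi=\Pi^P$. Since $l^P>0$, convexity gives $R\ge0$, and we also have
$\int_0^Tl^PdK^u\le0$. By Lemma \ref{linear}(i),
\[
J(u)-J(u^*)\ge\Lambda_P(u)+E_P\Big[\int_0^Tl^PdK^*\Big]
\ge\Lambda_P(u)-CE_P[|K_T^*|^2]^{1/2}.
\]
The function $P\mapsto E_P[|K_T^*|^2]$ is continuous on the compact set $\cP$
and vanishes on $\cP^*$, so its supremum over $\cP^{*\alpha}$ tends to $0$ with
$\alpha$. Taking the supremum over $P\in\cP^{*\alpha}$ and letting
$\alpha\downarrow0$, we obtain $J(u)\ge J(u^*)$ from (\ref{vi}).
\end{proof}

\end{document}
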